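# Sharp exponents for the non-stationarity of feudal hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-level feudal hierarchy with geometrically stopped episodes, the high-level values converge whenever the low-level policy does. We determine how irregular this convergence can be, in the worst case over finite environments with rewards in $[0,1]$. We fix the number of goals and allow the low-level policy a fixed budget of changes in each state-goal pair. Below an explicit threshold on the parameters, the optimal high-level values have uniformly bounded total variation. Above it, there is an explicit exponent $p_*>1$. For $p>p_*$, their $p$-variation is uniformly bounded. For $1\le p<p_*$, they can follow any sufficiently small nonnegative $1/p$-Hölder path for $T$ rounds. The exponent yields two rates, both tight up to logarithms. With at least two goals, the minimax dynamic regret of a high level that knows the environment and all past low-level policies is $T^{1-1/p_*}$. With a positive high-level discount, the best average tracking error of synchronous Q-learning with deterministic, non-increasing, state-independent learning rates is $T^{-1/(p_*+2)}$. The lower bounds use state spaces that grow with $T$.

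## 1 Introduction

In a feudal hierarchy, a high-level agent chooses goals and a low-level agent pursues them [7]. While the low level learns, the effect of each goal changes, and the high level faces a moving target. Carvalho, Melo and Santos [4] formalized this situation for low-level episodes of geometric length. They proved that the high-level process is continuous in the low-level policy. They then proved that TD(0) and Q-learning converge at the high level if the low-level policy converges. Both results are qualitative, and the choice of learning rates was left for future work.

We ask how far these results can be strengthened when the low level is very well behaved. Suppose, for instance, that in each state and for each goal it changes its action only once, from a wrong action to the optimal one. One might expect the total movement of a high-level value to be bounded independently of the environment. This turns out to hold only for short episodes. A change in one state redirects the agent to other states, whose own changes may be still to come. The number of visible changes multiplies with each step of an episode, and it competes with the geometric decay of the probability that the episode continues.

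In this work, we allow any fixed integer budget of changes per state-goal pair and take the worst case over finite environments with bounded rewards. Above an explicit threshold on the parameters, we (i) find the critical exponent for the variation of the high-level values, and realize arbitrary small Hölder paths of any smoothness above the critical one; (ii) obtain the minimax dynamic regret of a high level that sees past low-level policies; (iii) obtain the best tracking error of synchronous Q-learning over non-increasing, state-independent learning-rate schedules. The last two results are tight up to logarithms. When the exponent exceeds 2, the square-summable schedules used for convergence in [4] are polynomially suboptimal within this class.

## 2 Background

We consider Markov decision processes (MDPs) with finite state space $\mathcal X$, finite action space $\mathcal A$ and transition probabilities $P(y\mid x,a)$. Rewards may be random, take values in $[0,1]$ and have mean $r(x,a)$. Inequalities, maxima and absolute values of tables are entrywise. If $B$ is a monotone contraction with fixed point $Q$, then $BU\le U$ implies $Q\le U$, and $BU\ge U$ implies $Q\ge U$.

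For $p\ge1$, the *$p$-variation* of a real sequence $(v_t)$ is
$$\sup_{t_0<\dots<t_n}\Big(\sum_{i=1}^n|v_{t_i}-v_{t_{i-1}}|^p\Big)^{1/p}.$$
The case $p=1$ is the total variation. A sequence with $p$-variation $K$ makes at most $(K/\varepsilon)^p$ successive moves of size $\varepsilon$ or more.

We use two classical inequalities. For $q\ge2$ and martingale differences $d_s$, Burkholder's inequality [3] and Minkowski's inequality give
$$\Big\|\sum_s d_s\Big\|_{L^q}\le C_q\Big(\sum_s\|d_s\|_{L^q}^2\Big)^{1/2}.$$
For independent uniform signs $\epsilon_s$ and reals $w_s$, Khintchine's inequality [12] gives $\mathbb E|\sum_s w_s\epsilon_s|\ge(\frac12\sum_s w_s^2)^{1/2}$.

## 3 Feudal hierarchies with a budget of changes

We follow the model of [4]. A shallow MDP is given, together with a goal space $\Omega=\{1,\dots,k\}$. After a goal $\omega$ is set at $x_0$, the low level acts at times $0,\dots,\tau$. The high level receives the sum of the rewards, decides again at $x_{\tau+1}$, and discounts each episode by $\gamma^h\in[0,1)$.¹

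**Assumption 1.** The stopping time $\tau$ is independent of the trajectory, and $\mathbb P(\tau=j)=(1-\gamma)\gamma^j$ for $j\ge0$, where $\gamma\in(0,1)$.

**Low-level policies.** In round $t=1,2,\dots$, the low level uses a stationary policy $\pi_t(a\mid x,\omega)$. We write $\delta_t(x,\omega)=\frac12\sum_a|\pi_{t+1}(a\mid x,\omega)-\pi_t(a\mid x,\omega)|$ and fix an integer $b\ge2$.

**Assumption 2.** For every $(x,\omega)$, we have $\sum_t\delta_t(x,\omega)\le b-1$.

For deterministic policies, this allows $b-1$ changes of action per pair. It is a per-pair version of the local switching cost of [1]. It implies that $\pi_t$ converges, as required in [4]. Bounding each probability by its initial value plus its positive increments, we also get
$$\sum_a\sup_t\pi_t(a\mid x,\omega)\le b. \tag{1}$$

An *instance* is a shallow MDP together with a fixed sequence of policies satisfying Assumption 2. Unspecified constants depend only on $b,k,\gamma,\gamma^h$, and on $p$ when $p$ is fixed. They never depend on the instance.

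**High-level values.** Let
$$\kappa=(1-\gamma)\gamma^h,\qquad g=\gamma+\kappa<1,\qquad H=\frac1{1-g}.$$
For a table $Q$ on $\mathcal X\times\Omega$, define
$$(B_tQ)(x,\omega)=\sum_a\pi_t(a\mid x,\omega)\Big[r(x,a)+\sum_yP(y\mid x,a)\Big(\gamma Q(y,\omega)+\kappa\max_{\omega'}Q(y,\omega')\Big)\Big].$$
This operator is a monotone $g$-contraction.

Let $P_{t,\omega}$ and $r_{t,\omega}$ be the transition matrix and reward vector induced by $\pi_t$ under goal $\omega$. The Bellman operator of the high-level MDP is
$$(B^h_tQ)(\cdot,\omega)=(I-\gamma P_{t,\omega})^{-1}\Big(r_{t,\omega}+\kappa P_{t,\omega}\max_{\omega'}Q(\cdot,\omega')\Big).$$
Consequently,
$$(B^h_tQ-Q)(\cdot,\omega)=(I-\gamma P_{t,\omega})^{-1}(B_tQ-Q)(\cdot,\omega). \tag{2}$$
The optimal high-level action value $Q^*_t$ is therefore the fixed point of $B_t$. The action value $Q^\mu_t$ of a high-level policy $\mu$ is the fixed point of the operator $B^\mu_t$ in which the maximum is replaced by the average under $\mu(\cdot\mid y)$. We write $V^*_t$ and $V^\mu_t$ for the state values. All these values lie in $[0,H]$.

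**The critical exponent.** Let $U=\{u\in[0,1]:(k-1)u\le1\}$. For $p\ge1$, define
$$F(p)=b\,\max_{u\in U}\Big\{\big(1-(k-1)u\big)g^p+(k-1)\big(\gamma u^{1/p}+\kappa\big)^p\Big\}.$$
The quantity $((\gamma u^{1/p}+\kappa)/g)^p$ is a weighted power mean of $u$ and $1$, of order $1/p$. Hence $F(p)/g^p$ is continuous and non-increasing, with values in $[b,bk]$. Also,
$$F(1)=b(\gamma+k\kappa).$$

When $F(1)>1$, we let $p_*>1$ be the unique solution of $F(p_*)=1$. It satisfies
$$\frac{\log b}{\log(1/g)}\le p_*\le\frac{\log(bk)}{\log(1/g)}.$$
The first inequality is an equality exactly when $k=1$ or $\gamma^h=0$. The monotonicity above also gives
$$F(p)\le g^{\,p-p_*}\ \text{ for }p\ge p_*,\qquad F(p)\ge g^{\,p-p_*}\ \text{ for }1\le p\le p_*. \tag{3}$$

¹ In [4], the reward of the action at $x_\tau$ is counted, but the next decision is taken at $x_\tau$. We let that action take effect. Under their convention, $Q^*_t-\kappa V^*_t$ is the fixed point of $B_t$ with $\kappa$ replaced by $\gamma\kappa/(1-\kappa)$.

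### 3.1 Example of a rough high-level value

The following example gives the intuition and is not needed in the proofs. It is a discounted form of the decision tree that Dinesh and Sarma [8] use to show that a Boolean function can alternate exponentially often in its depth.

Take $k=1$ and $b=2$. The states are the binary words of length less than $d$, together with an absorbing sink. Action $a\in\{0,1\}$ appends $a$ to the word, except at length $d-1$, where it pays $a$ and leads to the sink. All other rewards are zero.

Write $t-1$ with $d$ binary digits. The low level plays 0 at a word $w$ until this counter reaches $w10\cdots0$, and plays 1 from then on. In round $t\le2^d$, the path from the empty word spells out the counter. The value of the empty word thus alternates between $0$ and $g^{d-1}$. Its $p$-variation is $(2^d-1)^{1/p}g^{d-1}$, which is unbounded in $d$ when $2g^p>1$.

Greedy Q-learning can produce this sequence by itself, with a constant learning rate in $(0,1)$ and one pass through the tree per round. Give action 1 low-level reward and initial estimate zero, so that its estimate is never negative. Working upwards from the leaves, give action 0 a penalty that makes all its update targets negative, and an initial estimate $\theta$. After $i$ updates, its estimate is a positive multiple of $\theta-s_i$, where $0=s_0<s_1<\cdots$ do not depend on $\theta$. Choosing $\theta\in(s_{m-1},s_m)$ with $m=2^{d-|w|-1}$ makes $w$ switch after exactly $m$ visits, as required.

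With several goals, the maximization at the high level is a second source of switches, and the tree no longer gives the right exponent. For $b=k=2$ and $\gamma=\gamma^h=1/2$, the tree gives about $2.41$, whereas $p_*\approx2.98$.

## 4 Sharp stability of feudal hierarchies

Our first result quantifies the stability theorem of [4] and shows that its exponent cannot be improved. When $F(p)<1$, we write
$$K_p=\frac{H(b-1)}{1-F(p)^{1/p}}.$$

**Theorem 1 (Sharp stability of feudal hierarchies).** Let $p\ge1$. Under Assumptions 1 and 2, the following hold.

1. If $F(p)<1$, then in every instance and for every $(x,\omega)$, the sequence $Q^*_t(x,\omega)$ has $p$-variation at most $K_p$.
2. For a fixed high-level policy $\mu$, the same holds for $Q^\mu_t(x,\omega)$ with $F(p)$ replaced by $bg^p$.
3. If $F(p)>1$, there is $c>0$ with the following property. Suppose that $v_1,\dots,v_T\in[0,c]$ satisfy $|v_s-v_t|\le c\,(|s-t|/T)^{1/p}$ for all $s,t$. Then some instance has a state $x_0$ with
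$$Q^*_t(x_0,\omega)=v_t\qquad\text{for all }t\le T\text{ and }\omega\in\Omega.$$
The instance has deterministic low-level policies, $bk$ actions and a number of states polynomial in $T$.

Thus the total variation is uniformly bounded if $F(1)<1$. If $F(1)>1$, the $p$-variation is uniformly bounded for $p>p_*$. It is unbounded for $p<p_*$: apply assertion 3, with an exponent $p'\in(p,p_*)$, to the sequence alternating between $0$ and $cT^{-1/p'}$. The exponent in assertion 2 is also sharp, as we see by taking $k$ identical copies of the goal in an instance with one goal.

We prove two lemmas, which we use again in Section 5. Let $L_t$ be the operator $B_t$ with zero rewards. For a finite interval $I$ of rounds, let $\delta_I=\sum_{t:\,t,t+1\in I}\delta_t$, and let $W_I\ge0$ be the unique solution of
$$W_I=H\delta_I+\max_{t\in I}L_tW_I. \tag{4}$$
It exists because the right-hand side is a $g$-contraction that preserves nonnegativity.

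**Lemma 1.**

1. For $s,t\in I$, we have $B_t(Q^*_s+W_I)\le Q^*_s+W_I$ and $B_t(Q^*_s-W_I)\ge Q^*_s-W_I$. Moreover, $|Q^*_t-Q^*_s|\le W_I$ and $|Q^\mu_t-Q^\mu_s|\le W_I$ for every $\mu$.
2. Suppose that $F(p)<1$ and that any two of the intervals $I_1,\dots,I_n$ share at most one round. Then $\sum_iW_{I_i}(x,\omega)^p\le K_p^p$ for every $(x,\omega)$.

*Proof.* 1. For $Q=Q^*_s$, the bracket in the definition of $B_t$ lies in $[0,H]$. Hence $|B_tQ^*_s-Q^*_s|\le H\delta_I$. We also have $|B_tQ-B_tQ'|\le L_t|Q-Q'|$ for all tables. Therefore
$$|B_t(Q^*_s\pm W_I)-Q^*_s|\le L_tW_I+H\delta_I\le W_I.$$
This gives the first two inequalities, and monotonicity gives $|Q^*_t-Q^*_s|\le W_I$. The same argument applies to $B^\mu_t$.

2. Write $W(x,\omega)$ for the vector $(W_{I_i}(x,\omega))_{i\le n}$, and let $N=\max_{x,\omega}\|W(x,\omega)\|_p$. We first bound the vector
$$G(y,\omega)=\gamma W(y,\omega)+\kappa\max_{\omega'}W(y,\omega').$$
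Let $S$ be the set of indices at which $\omega$ does not attain the maximum. There is $u\in U$ with
$$\sum_{i\in S}W_{I_i}(y,\omega)^p=(k-1)uN^p.$$
Outside $S$ we have $G=gW$, so those indices contribute at most $(1-(k-1)u)g^pN^p$ to $\|G(y,\omega)\|_p^p$. On $S$, the maximum runs over the other $k-1$ goals and has norm at most $(k-1)^{1/p}N$. By Minkowski's inequality, $S$ contributes at most $(k-1)(\gamma u^{1/p}+\kappa)^pN^p$. Thus
$$\|G(y,\omega)\|_p^p\le F(p)N^p/b.$$

Now fix $(x,\omega)$. By convexity, each vector $G_a=\sum_yP(y\mid x,a)G(y,\omega)$ obeys the same bound. Jensen's inequality and (1) give
$$\sum_i\Big(\max_{t\in I_i}\sum_a\pi_t(a\mid x,\omega)G_{a,i}\Big)^p\le\sum_a\sup_t\pi_t(a\mid x,\omega)\,\|G_a\|_p^p\le F(p)N^p.$$
Assumption 2 gives $\sum_i\delta_{I_i}(x,\omega)\le b-1$. Taking norms in (4), we obtain $N\le H(b-1)+F(p)^{1/p}N$, so $N\le K_p$. ∎

The second lemma reverses this argument. It distributes a target sequence among actions and goals so that the inequalities above become nearly tight.

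**Lemma 2.** Suppose that $F(p)>1$. Set $\eta=1-F(p)^{-1/(2p)}$ and $c_p=g^2\eta/k$. Let $f_1,\dots,f_k\in[0,\infty)^n$ satisfy $\|f_\omega\|_p\le c_p$. There is a shallow MDP, with a state $x_0$ that no transition enters, with the following property. For every $\xi\in\{0,1\}^n$, some deterministic policies satisfying Assumption 2 give
$$Q^*_t(x_0,\omega)=\xi_tf_\omega(t)\qquad\text{for all }t\le n\text{ and }\omega\in\Omega. \tag{5}$$
For $t\le n$, the policy $\pi_t$ depends on $\xi$ only through $\xi_t$. The MDP has $bk$ actions and at most $2n+1+(bk)^{\lceil(\log n)/\eta\rceil+1}$ states.

*Proof.* The actions are the pairs $(\omega,i)$ with $1\le i\le b$, and we call $i$ the index. Under goal $\omega$, the low level only plays actions $(\omega,i)$. In each state-goal pair, the index will be non-decreasing in time, which ensures Assumption 2. The index is $b$ after round $n$ and wherever we do not specify it. Unspecified rewards are zero, and unassigned probability goes to an absorbing sink.

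*Single rounds.* For each $e\le n$, create two states $z_e$ and $z'_e$.

- At $z_e$, actions of index $b$ lead to $z'_e$. The low level uses index 1 when $t<e$, and also when $t=e$ and $\xi_e=0$.
- At $z'_e$, actions of index 1 pay one unit. The low level uses index 1 when $t\le e$.

Then $Q^*_t(z_e,\omega)=g\,\xi_t\mathbf 1\{t=e\}$ for every goal. An action that enters $z_e$ with probability $\phi/g^2$ therefore gains value $\xi_t\phi$ in round $t=e$ and nothing in other rounds.

*Induction.* We show that, if
$$\|f_\omega\|_p\le\min\{c_p,\ g^2n^{-1}(1-\eta)^{-d}\}\quad\text{for all }\omega,$$
then (5) can be achieved at the root of an added tree of depth $d$ and branching $bk$. For $d=\lceil(\log n)/\eta\rceil$ the minimum is $c_p$, so this proves the lemma.

For $d=0$, we have $\sum_ef_\omega(e)\le g^2$. We let every action $(\omega,i)$ enter each $z_e$ with probability $f_\omega(e)/g^2$.

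For $d\ge1$, we treat each goal separately. Fix $\omega$, and write $f=f_\omega$ and $M=\|f\|_p^p$. Let $u$ attain the maximum in $F(p)$, and set
$$w_\omega=1-(k-1)u,\quad\sigma_\omega=g,\qquad w_j=1,\quad\sigma_j=\gamma u^{1/p}+\kappa\quad(j\ne\omega).$$
Then $b\sum_jw_j\sigma_j^p=F(p)$. We can therefore cut $[0,M)$ into consecutive half-open cells $C_{ij}$, for $i\le b$ and $j\le k$ in lexicographic order, of lengths $Mw_j\sigma_j^p/F(p)$.

Assign each round $t$ with $f(t)>0$ to the cell containing $\sum_{s<t}f(s)^p$. From each cell that receives a round, remove the latest one. Let $E_i$ be the set of rounds removed from $C_{i1},\dots,C_{ik}$, so that $|E_i|\le k$. Let $S_{ij}$ be the set of rounds left in $C_{ij}$. If $S_{ij}$ is nonempty, the sum of $f^p$ over it is the distance between two points of $C_{ij}$. Hence
$$\sum_{t\in S_{ij}}f(t)^p\le Mw_j\sigma_j^p/F(p). \tag{6}$$

For each $i$, define sequences $h^i_1,\dots,h^i_k$ by
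$$h^i_j(t)=\frac{f(t)}{(1-\eta)\sigma_j}\quad(t\in S_{ij}),\qquad h^i_\omega(t)=u^{1/p}h^i_j(t)\quad(t\in S_{ij},\ j\ne\omega),$$
with all other entries zero. If $\sigma_j=0$, then $S_{ij}$ is empty, so no division by zero occurs. Since $u\le1$,
$$(1-\eta)\Big(\gamma h^i_\omega(t)+\kappa\max_jh^i_j(t)\Big)=f(t)\,\mathbf 1\Big\{t\in\bigcup_jS_{ij}\Big\}. \tag{7}$$
By (6) and the identity $w_\omega+(k-1)u=1$, every $j$, including $j=\omega$, satisfies
$$\|h^i_j\|_p^p\le\frac{M}{(1-\eta)^pF(p)}=(1-\eta)^pM.$$
The induction hypothesis thus provides a tree of depth $d-1$ for $(h^i_1,\dots,h^i_k)$.

At the new root, action $(\omega,i)$ enters that tree with probability $1-\eta$. It enters $z_e$ with probability $f(e)/g^2$ for each $e\in E_i$. The latter probabilities sum to at most $kc_p/g^2=\eta$. By (7), the value of this action in round $t$ is $\xi_tf(t)$ if $t$ was assigned to one of $C_{i1},\dots,C_{ik}$, and zero otherwise.

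In round $t\le n$, the low level uses the first index $i$ of the cell that received the latest assigned round $s\le t$, or index 1 if there is no such round. This index is non-decreasing and does not depend on $\xi$, and (5) follows. ∎

*Proof of Theorem 1.*

1. Apply Lemma 1 to the intervals $I_i=[t_{i-1},t_i]$.

2. Repeat the proof of Lemma 1 with the maximum over goals in $L_t$ replaced by the average under $\mu$. The triangle inequality now gives $\|G(y,\omega)\|_p\le gN$, so $bg^p$ takes the place of $F(p)$.

3. Choose $p'\in(p,p_*)$, and let $\rho=2^{1/p'-1/p}<1$ and $c=g(1-\rho)c_{p'}/2$. For $0\le j\le\lceil\log_2T\rceil$, group the rounds into blocks according to the half-open dyadic interval of length $2^{-j}$ that contains $(t-1)/T$. Let $v^{(j)}_t$ be the minimum of $v$ over the block of $t$. Set $\phi_0=v^{(0)}$ and $\phi_j=v^{(j)}-v^{(j-1)}$.

   The finest blocks are singletons, so $v=\sum_j\phi_j$. The hypothesis on $v$ gives $0\le\phi_j\le2c\,2^{-j/p}$. Viewed as a sequence with one entry per block, $\phi_j$ has $\ell^{p'}$ norm at most $2c\rho^j$.

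   Apply Lemma 2, with exponent $p'$ and $\xi\equiv1$, to the sequence $\phi_j/(g(1-\rho)\rho^j)$ for all goals. Hold each policy for the duration of its block. Take the disjoint union of these instances, and add a state $x_0$ from which every action enters the $j$-th root with probability $(1-\rho)\rho^j$, and a sink otherwise. Then $Q^*_t(x_0,\omega)=\sum_j\phi_j(t)=v_t$. ∎

We remark that the policies in Lemma 2 are those of a low-level learner. Under goal $\omega$, give action $(\omega,i)$ the low-level reward $i-b$, and give all other actions $-b$. Every change is then to an action of strictly larger optimal low-level value, and the unique optimal policy is reached by round $n+1$. Moreover, start low-level Q-learning at zero and break ties in favor of $(\omega,1),\dots,(\omega,b)$, in this order. Each suboptimal action is discarded at its first update. Our policies are therefore the greedy policies of Q-learning under a suitable order of updates.

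## 5 Optimal rates for feudal hierarchical reinforcement learning

We now turn to the cost of this non-stationarity for the high level. Assumption 2 allows a change to happen arbitrarily late, so there is no uniform rate of convergence to the limiting values. We measure performance against the current values instead.

When $F(1)>1$ and $T$ is large, we use the exponents $p_\pm=p_*\pm1/\log T$. From (3), and since $|1/p_\pm-1/p_*|\le1/\log T$,
$$K_{p_+}\le C\log T,\qquad c_{p_-}\ge\frac c{\log T},\qquad e^{-1}\le\frac{n^{1/p_\pm}}{n^{1/p_*}}\le e\quad(1\le n\le T). \tag{8}$$

We first consider arbitrary, possibly randomized, algorithms, with the information pattern of [11]. The algorithm knows the shallow MDP and an initial state $x_0$. In round $t$, it has seen $\pi_1,\dots,\pi_{t-1}$ and chooses a high-level policy $\mu_t$. The minimax dynamic regret is
$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\text{instances},\,x_0}\ \mathbb E\sum_{t=1}^T\big(V^*_t(x_0)-V^{\mu_t}_t(x_0)\big).$$

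**Theorem 2 (Minimax regret of the high level).** Let $k\ge2$. Under Assumptions 1 and 2, the following hold.

1. If $F(1)<1$, then $\mathcal R_T$ is bounded.
2. If $F(1)>1$, then for all large $T$,
$$\frac{c\,T^{1-1/p_*}}{\log T}\le\mathcal R_T\le C\,T^{1-1/p_*}\log T.$$

*Proof.* For the upper bounds, let $\mu_t$ be optimal for $\pi_{t-1}$ when $t\ge2$. By Lemma 1, the loss in round $t$ is
$$\big(V^*_t-V^*_{t-1}\big)(x_0)+\big(V^{\mu_t}_{t-1}-V^{\mu_t}_t\big)(x_0)\le2\sum_\omega W_{[t-1,t]}(x_0,\omega).$$
Whenever $F(p)<1$, Lemma 1 and Hölder's inequality bound the regret by $H+2kK_pT^{1-1/p}$. We take $p=1$ for assertion 1 and $p=p_+$ for assertion 2.

For the lower bound, let $\varepsilon=c_{p_-}T^{-1/p_-}$. Apply Lemma 2 with $p=p_-$, $n=T$, $f_1\equiv\varepsilon$ and $f_\omega\equiv0$ for the other goals. Then let the actions $(2,i)$ pay $\varepsilon/2$ at $x_0$. No transition enters $x_0$, so
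$$Q^*_t(x_0,1)=\xi_t\varepsilon,\qquad Q^*_t(x_0,2)=\varepsilon/2,$$
and any remaining goals have value zero.

Draw $\xi$ uniformly. The MDP does not depend on $\xi$, and the earlier policies do not depend on $\xi_t$. Hence $\mu_t$ is independent of $\xi_t$, and
$$\mathbb E\,V^{\mu_t}_t(x_0)\le\mathbb E\sum_\omega\mu_t(\omega\mid x_0)Q^*_t(x_0,\omega)\le\varepsilon/2.$$
On the other hand, $\mathbb E\,V^*_t(x_0)=3\varepsilon/4$. Some fixed $\xi$ therefore forces regret at least $T\varepsilon/4$, and (8) concludes the proof. ∎

We next consider the Q-learning update studied in [4], in its synchronous form. In round $t$, a fresh episode is run under $\pi_t$ from every pair $(x,\omega)$, with total reward $R_t(x,\omega)$ and final state $y_t(x,\omega)$. Starting from $Q_1=0$,
$$Q_{t+1}(x,\omega)=(1-\alpha_t)Q_t(x,\omega)+\alpha_t\Big(R_t(x,\omega)+\gamma^h\max_{\omega'}Q_t\big(y_t(x,\omega),\omega'\big)\Big).$$
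For $k=1$, this is TD(0). A *schedule* is a deterministic non-increasing sequence $\alpha_t\in[0,1]$, shared by all pairs. It may depend on $T$. Its worst-case tracking error is
$$\Delta_T=\sup_{\text{instances},\,x,\,\omega}\ \frac1T\sum_{t=1}^T\mathbb E\,|Q_t(x,\omega)-Q^*_t(x,\omega)|.$$

**Theorem 3 (Optimal tracking by high-level Q-learning).** Suppose that $F(1)>1$ and $\gamma^h>0$. Under Assumptions 1 and 2, the following hold for all large $T$.

1. The constant schedule $\alpha=T^{-2/(p_*+2)}$ has $\Delta_T\le C\,T^{-1/(p_*+2)}\log^2T$.
2. Every schedule has $\Delta_T\ge c\,T^{-1/(p_*+2)}/\log T$.
3. A fixed schedule with $\sum_t\alpha_t^2<\infty$ has $\Delta_T\ge c\,T^{-1/(2p_*)}/\log T$, once $T$ exceeds a threshold that depends on the schedule.

*Proof.* For assertion 1, we bound the drift and the noise separately.

*Drift.* Let $\tilde Q_1=0$ and $\tilde Q_{t+1}=(1-\alpha)\tilde Q_t+\alpha B^h_t\tilde Q_t$. These tables stay in $[0,H]$. Let $m=\lceil(\log T)/(\alpha(1-\gamma^h))\rceil$, which is at most $T$ for large $T$.

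Fix $t>m$ and an interval $I\supseteq[t-m,t]$. The inverse matrix in (2) is nonnegative, so Lemma 1 gives, for all $s\in I$,
$$B^h_s(Q^*_t+W_I)\le Q^*_t+W_I,\qquad B^h_s(Q^*_t-W_I)\ge Q^*_t-W_I.$$
The operator $B^h_s$ is monotone, and adding a constant to its argument adds $\gamma^h$ times that constant to its value. Induction over the $m$ updates starting in round $t-m$ gives
$$|\tilde Q_t-Q^*_t|\le W_I+H\big(1-\alpha(1-\gamma^h)\big)^m\le W_I+H/T.$$

For $jm<t\le(j+1)m$, we use $I_j=[(j-1)m+1,(j+1)m]$. The intervals with even $j$ are disjoint, and so are those with odd $j$. By Lemma 1, Hölder's inequality and (8),
$$\frac1T\sum_{t\le T}|\tilde Q_t-Q^*_t|\le\frac{H(m+1)}T+\frac{2m}TK_{p_+}\Big\lceil\frac Tm\Big\rceil^{1-1/p_+}\le C\,T^{-1/(p_*+2)}\log^2T.$$

*Noise.* Choose $q\ge2$ with $\lambda=\gamma^hk^{1/q}<1$. For a random table $Z$, let $[Z]=\max_{x,\omega}\|Z(x,\omega)\|_{L^q}$. If $y$ is fixed or independent of $Z$, then
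$$\big\|\max_\omega|Z(y,\omega)|\big\|_{L^q}\le k^{1/q}[Z].$$
The reward of an episode is at most $\tau+1$, so
$$[Q_{t+1}]\le(1-\alpha)[Q_t]+\alpha\big(\|\tau+1\|_{L^q}+\lambda[Q_t]\big).$$
Thus $[Q_t]\le C$ for all $t$. The sampled target minus its conditional mean $B^h_tQ_t$ is then a martingale difference $d_t$ with $[d_t]\le C$.

Let $Z_1=0$ and $Z_{t+1}=(1-\alpha)Z_t+\alpha d_t$. Burkholder's inequality gives $[Z_t]\le C\sqrt\alpha$. The remainder $D_t=Q_t-\tilde Q_t-Z_t$ starts at zero and satisfies
$$D_{t+1}=(1-\alpha)D_t+\alpha\big(B^h_tQ_t-B^h_t\tilde Q_t\big).$$
Hence $[D_{t+1}]\le(1-\alpha)[D_t]+\alpha\lambda([D_t]+[Z_t])$. It follows that $[Q_t-\tilde Q_t]\le C\sqrt\alpha$, which proves assertion 1.

For assertions 2 and 3, take any integer $1\le m\le T/4$. Let $n=\lfloor T/(4m)\rfloor$ and $t_0=T-2nm\ge T/2$. We distinguish two cases.

*Large learning rates: $\alpha_{t_0}\ge1/m$.* Consider a state $x$ that pays a fair Bernoulli reward and leads to a sink. Then $Q^*_t(x,\omega)=1/2$, and $Q_t(x,\omega)$ is a weighted sum of independent rewards. For $m<t\le t_0$, the last $m$ weights sum to
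$$1-\prod_{s=t-m}^{t-1}(1-\alpha_s)\ge1-e^{-1}.$$
The squared weights therefore sum to at least $(1-e^{-1})^2/m$. The estimate is symmetric about its mean, so
$$\mathbb E|Q_t(x,\omega)-1/2|\ge\mathbb E|Q_t(x,\omega)-\mathbb EQ_t(x,\omega)|\ge c/\sqrt m$$
by Khintchine's inequality. This holds in at least $T/4$ rounds, and thus
$$\Delta_T\ge c/\sqrt m. \tag{9}$$

*Small learning rates: $\alpha_{t_0}<1/m$.* Let $\varepsilon=c_{p_-}(2n)^{-1/p_-}$. Apply Lemma 2 with $p=p_-$, with $2n$ rounds, with $f_\omega\equiv\varepsilon$ for all goals and with $\xi$ alternating. Use the first policy until round $t_0$, and then hold each of the $2n$ policies for $m$ rounds. The value $v_t=Q^*_t(x_0,\omega)$ does not depend on $\omega$, and
$$|v_{t+m}-v_t|=\varepsilon\qquad(t_0<t\le T-m).$$

Add a state $x'$ that leads to $x_0$ with zero reward. Then $Q^*_t(x',\omega)=gv_t$, and every table $Q$ satisfies
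$$(B^h_tQ)(x',1)=\gamma(B^h_tQ)(x_0,1)+\kappa\max_\omega Q(x_0,\omega).$$
Define
$$\ell_t=\kappa^{-1}\,\mathbb E\big[Q_t(x',1)-\gamma Q_t(x_0,1)\big],\qquad\nu_t=\mathbb E\max_\omega Q_t(x_0,\omega).$$
The identity above gives the exact recursion $\ell_{t+1}-\ell_t=\alpha_t(\nu_t-\ell_t)$. The definition of $\Delta_T$, applied at $x'$ and $x_0$, gives
$$\sum_{t\le T}|\ell_t-v_t|\le2T\Delta_T/\kappa,\qquad\sum_{t\le T}|\nu_t-v_t|\le kT\Delta_T.$$
Since $m\alpha_t<1$ after round $t_0$,
$$(2n-1)m\varepsilon=\sum_{t_0<t\le T-m}|v_{t+m}-v_t|\le2\sum_{t\le T}|\ell_t-v_t|+m\sum_{t_0<t<T}|\ell_{t+1}-\ell_t|\le\Big(\frac6\kappa+k\Big)T\Delta_T.$$
We have $(2n-1)m\ge T/8$, so (8) yields
$$\Delta_T\ge c\,(m/T)^{1/p_*}/\log T. \tag{10}$$

With $m=\lceil T^{2/(p_*+2)}\rceil$, either of (9) and (10) gives assertion 2. A non-increasing square-summable sequence satisfies $t\alpha_t^2\to0$. For such a schedule, the second case applies with $m=\lceil\sqrt T\rceil$ for all large $T$, and (10) gives assertion 3. ∎

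When $p_*>2$, the lower bound in assertion 3 is polynomially larger than the upper bound in assertion 1. This happens, for every $b$ and $k$, as soon as $g>1/\sqrt2$.

## 6 Discussion

**Role of the stopping time.** Taking $\gamma^h=0$ makes $Q^*_t$ equal to the high-level reward. Its total variation is therefore uniformly bounded when $\gamma<1/b$ and unbounded when $\gamma>1/b$. With one change per pair, the threshold is a mean episode length of two actions. Episodes of a fixed length $j$ behave differently. The argument of Lemma 1 with $p=1$ bounds the total variation $N_j$ of their expected reward by $j(b-1)+bN_{j-1}$, so $N_j\le jb^j$ in every environment. Geometric and fixed lengths thus differ in the uniform stability they allow, although both give continuity.

**Size of the instances.** The standard perturbation bound, in the manner of the simulation lemma [9], is $\|Q^*_{t+1}-Q^*_t\|_\infty\le H^2\|\delta_t\|_\infty$. It bounds the total variation by $H^2k(b-1)|\mathcal X|$, so any lower bound like ours needs growing state spaces. For each fixed $p<p_*$, Lemma 2 uses polynomially many states. The bounds in Theorems 2 and 3, which lose only logarithms, use $\exp(O(\log^2T))$ states.

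**Comparison with previous results.** The closest work is [4], whose model and questions we adopt. Manenti and Iannelli [10] analyze the asymptotic behavior of coupled feudal Q-learning on two timescales. Cho et al. [6] obtain rates for two levels that share one objective and take synchronized policy steps with exact advantages. Our upper bounds do not constrain the objective or the update rule of the low level beyond Assumption 2.

Regret bounds for non-stationary problems usually depend on a variation budget measured in the supremum norm, or on the number of rounds with a change [2, 5, 13]. Radanovic et al. [11] require the policy of a partner to move slowly in every state. In the instances of Lemma 2, some high-level reward changes by a full unit in every round, so these conditions give no sublinear guarantee. Theorem 2 gives one, although it assumes more information than the bandit feedback of [2, 5, 13].

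The multiplication of changes along a tree comes from Boolean function complexity [8], and balancing drift against noise is a standard idea in tracking. To our knowledge, the exponent $p_*$, the construction that attains it and the resulting rates are new.

## 7 Conclusion

We determined the critical variation exponent of the high-level values in a two-level feudal hierarchy with geometric stopping and a per-pair budget of low-level changes. Above the threshold $b(\gamma+k\kappa)=1$, this exponent also fixes, up to logarithms, the worst-case regret of an informed high level and the best worst-case tracking error of synchronous Q-learning with non-increasing schedules.

We did not settle the endpoint $p=p_*$ or the logarithmic factors. It also remains to find the exponents for action spaces smaller than $bk$, for adaptive or state-dependent learning rates, and for hierarchies with more than two levels.
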